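# Blackwell optimality for controlled diffusions: a counterexample and an exact growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider diffusions controlled through the drift, with a Lipschitz and uniformly elliptic coefficient $\sigma$, a geometric Lyapunov function $w$ common to all controls, and a reward rate of order $w$. For globally Lipschitz drifts, these hypotheses have been stated to yield Blackwell optimal stationary policies. We show that this is true in dimension one and false in every higher dimension, and we locate the boundary. Let $n\ge2$ and let $\Lambda\ge1$ be nondecreasing. Every such model on $\mathbb R^n$ with Lipschitz drift and $|\sigma(x)|=O(\Lambda(|x|))$ has a Blackwell optimal stationary policy if and only if $\int_1^\infty dR/(R\Lambda(R))=\infty$. The same test applies to bounded $\sigma$ and locally Lipschitz drifts of order $|x|\Lambda(|x|)$. In the Lipschitz counterexamples the data are smooth, and the first order at which $m$-discount optimal stationary policies cease to exist can be any integer $m\ge-1$.

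*Keywords:* Controlled diffusions; Blackwell optimality; sensitive discount optimality; transversality; strict local martingale; Osgood condition

2020 Mathematics Subject Classification: Primary 93E20; 60J60

## 1. Introduction

Infinite-horizon control problems with unbounded rewards are usually studied in a weighted norm. One Lyapunov function $w$ then serves two purposes: it makes every stationary policy exponentially ergodic, and it bounds the reward rate. Ergodicity gives a Laurent series for the discounted reward. Maximizing its coefficients in turn should give average optimal, bias optimal, $m$-discount optimal and, finally, Blackwell optimal policies. In this paper we determine how fast the coefficients of

$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t))\,dB(t),\qquad x(0)=x\in\mathbb R^n,\tag{1.1}$$

may grow if this program is to succeed.

The method goes back to Blackwell [5] and Veinott [15]; see [8] for discrete time and [12] for continuous-time chains. Puterman [13] treated diffusions on a compact interval. Jasso-Fuentes and Hernández-Lerma [10] treated (1.1) with globally Lipschitz coefficients and rewards of order $w$. Their Corollary 5.1 asserts that $m$-discount optimal and Blackwell optimal policies exist. Later treatments of the average criterion control unbounded costs through uniform integrability [3, Chapter 3] or a second Lyapunov function [2, Remark 2.2]. To our knowledge, it has not been determined when such extra control can be omitted.

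The answer depends on the *eccentricity* $\kappa(x)$ of the noise, that is, the ratio of the largest to the smallest singular value of $\sigma(x)$. Keep the other hypotheses of [10], but allow the drift to be locally Lipschitz. We prove that a Blackwell optimal policy exists if there is a nondecreasing function $\Theta$ such that

$$\kappa(x)\Big(1+|x|+\max_u|b(x,u)|\Big)\le\Theta(|x|),\qquad\int_1^\infty\frac{dR}{\Theta(R)}=\infty.\tag{1.2}$$

For $n\ge2$ we show that the integral test is exact, whether the extra growth is placed in $\sigma$ or in $b$. For instance, with a Lipschitz drift, $|\sigma(x)|=O(\log|x|)$ suffices, whereas $|\sigma(x)|=O((\log|x|)^{1+\eta})$ does not suffice for any $\eta>0$. In particular, Proposition 3.1(a) and Corollary 5.1 of [10] need an additional hypothesis when $n\ge2$.

The obstruction is a boundary term in Dynkin's formula. It is related to the failure of Widder's uniqueness theorem [16] for nonnegative solutions of parabolic equations. Ishige and Murata [9] obtained sharp integral tests for that uniqueness from scaled Harnack inequalities, and Section 3 follows their line of thought; see also [11]. Our example uses correlated noise to make a change of measure explosive, a mechanism known from Sin's work on stochastic volatility [14]. The contributions here are the test (1.2), the realization of this mechanism in a Lipschitz, uniformly elliptic, exponentially ergodic system, and the resulting loss of optimal policies at any prescribed order.

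Section 2 describes the model. In Section 3 we show that (1.2) removes the boundary term, and in Section 4 we deduce the existence of Blackwell optimal policies. Section 5 contains the counterexamples, and Section 6 some remarks.

Throughout, $C$ denotes a positive constant that may change from line to line, $\nabla^2h$ is the Hessian of $h$, and 'a.e.' refers to Lebesgue measure.

## 2. The model and the optimality criteria

Let $a:=\sigma\sigma^\top$ and

$$L^uh:=\tfrac12\operatorname{tr}(a\nabla^2h)+b(\cdot,u)\cdot\nabla h.$$

**Assumption 2.1.** (a) *The control set $U$ is a compact subset of a Euclidean space.*

(b) *$b$ is continuous, and locally Lipschitz in $x$ uniformly in $u$.*

(c) *$\sigma$ is globally Lipschitz, and $a\ge\gamma I$ for some $\gamma>0$.*

We call the system *Lipschitz* if $b$ is globally Lipschitz in $x$, uniformly in $u$.

A stationary policy is a measurable map $f:\mathbb R^n\to U$, and $\mathbb F$ is the set of these maps. We write $v_f(x):=v(x,f(x))$ and $L^fh(x):=L^{f(x)}h(x)$.

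### 2.1. Ergodicity

**Assumption 2.2.** *There are constants $d\ge c>0$ and a function $w\ge1$ in $C^2(\mathbb R^n)$, tending to infinity with $|x|$, such that $L^uw\le-cw+d$ for all $u\in U$.*

For $f\in\mathbb F$, equation (1.1) then has a unique nonexplosive solution. Its transition probabilities are equivalent to Lebesgue measure, and its law is unchanged if $b_f$ is altered on a null set; see [3, Chapter 2]. Moreover,

$$\mathrm E_x^fw(x(t))\le e^{-ct}w(x)+d/c.\tag{2.1}$$

Let $B_w$ be the space of measurable functions with $\|v\|_w:=\sup|v|/w<\infty$. The next property is Assumption 2.3 of [10]. We include the standard argument showing that it holds automatically.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, each $f\in\mathbb F$ has a unique invariant probability measure $\mu_f$, and $\mu_f(w)\le d/c$. There are $C,\delta>0$, independent of $f$, such that*

$$|\mathrm E_x^fv(x(t))-\mu_f(v)|\le Ce^{-\delta t}\|v\|_ww(x)\qquad\text{for all }v\in B_w.\tag{2.2}$$

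*Proof.* On a ball, $L^f$ can be written in divergence form with coefficient bounds independent of $f$. By Aronson's lower bound [4], the time-one density of the process killed on leaving this ball is bounded below on compact subsets, uniformly in $f$. Hence the time-one kernels have a common minorization on each sublevel set of $w$.

By Harris's theorem [7], such a minorization and (2.1) imply (2.2) at integer times, with constants depending only on those in the two conditions. Inequality (2.1) gives the remaining times and the bound on $\mu_f(w)$. ∎

Let $\mathcal W:=\bigcap_{p<\infty}W^{2,p}_{\rm loc}(\mathbb R^n)$. We use two standard facts on uniformly elliptic equations in a ball, with Lipschitz leading coefficients and bounded lower-order coefficients [6, Theorems 8.20 and 9.11].

- Interior $W^{2,p}$ norms of a solution, and hence interior Hölder norms of its gradient, are controlled by the suprema of the solution and of the right-hand side.
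- Nonnegative solutions of the homogeneous equation satisfy Harnack's inequality.

The constants depend on the equation only through the ellipticity constants and the stated coefficient bounds.

Let $\tau_N$ be the exit time from $\{|x|<N\}$. For $\alpha>0$ put

$$R_\alpha^fv(x):=\mathrm E_x^f\int_0^\infty e^{-\alpha t}v(x(t))\,dt,\qquad Q_\alpha^fh(x):=\lim_{N\to\infty}\mathrm E_x^f\big[e^{-\alpha\tau_N}h(x(\tau_N))\big],$$

the latter when the limit exists. For $v\in B_w$, the function $R^f_\alpha v$ belongs to $\mathcal W\cap B_w$ and solves $(\alpha-L^f)R_\alpha^fv=v$ a.e. Itô's formula holds for functions in $\mathcal W$; see [3]. Consequently, if $h\in\mathcal W\cap B_w$ and $L^fh\in B_w$, then $Q_\alpha^fh$ exists and

$$R_\alpha^f(\alpha h-L^fh)=h-Q_\alpha^fh.\tag{2.3}$$

### 2.2. Optimization problems

**Assumption 2.3.** *The reward rate $r(x,u)$ is continuous, is locally Lipschitz in $x$ uniformly in $u$, and satisfies $|r(x,u)|\le Mw(x)$ for some constant $M$.*

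By Lemma 2.1, a Lipschitz system satisfying Assumptions 2.1–2.3 satisfies all the hypotheses of [10].

The discounted reward is $V_\alpha(x,f):=R_\alpha^fr_f(x)$, and the gain is $\mu_f(r_f)$. By (2.2), $V_\alpha(x,f)-\mu_f(r_f)/\alpha$ extends analytically to $\operatorname{Re}\alpha>-\delta$. Thus $V_\alpha(x,f)$ is the sum of its Laurent series for $0<\alpha<\delta$, as in [10, Theorem 3.1].

**Definition 2.1.** A policy $f^*\in\mathbb F$ is *$m$-discount optimal*, for an integer $m\ge-1$, if

$$\liminf_{\alpha\downarrow0}\alpha^{-m}[V_\alpha(x,f^*)-V_\alpha(x,f)]\ge0\qquad\text{for all }x\in\mathbb R^n,\ f\in\mathbb F.$$

It is *Blackwell optimal* if, for all such $x$ and $f$, there is an $\alpha^*(x,f)>0$ with $V_\alpha(x,f^*)\ge V_\alpha(x,f)$ for $0<\alpha<\alpha^*(x,f)$.

Within $\mathbb F$, the cases $m=-1$ and $m=0$ are average optimality and bias optimality. A Blackwell optimal policy is $m$-discount optimal for every $m$.

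## 3. The transversality condition

In this section Assumptions 2.1 and 2.2 and condition (1.2) are in force. We begin with a gradient estimate on ellipsoids adapted to the noise.

**Lemma 3.1.** *Let $f\in\mathbb F$ and $\alpha>0$. If $V\in\mathcal W$ is nonnegative and $L^fV=\alpha V$ a.e., then*

$$|a(x)\nabla V(x)|\le C\,\Theta(2|x|+1)\,V(x)\qquad\text{for all }x.$$

*Proof.* Let $K$ be a Lipschitz constant for $\sigma$ such that also $|\sigma(x)|\le K(1+|x|)$, and let $\eta:=1/(2K^2)$. Fix $x_0$. Let $S:=a(x_0)^{1/2}$, with extreme eigenvalues $\sigma_-\le\sigma_+$, and put

$$\kappa_0:=\sigma_+/\sigma_-,\qquad\Theta_0:=\Theta(2|x_0|+1),\qquad\varrho:=\eta\sigma_+/\Theta_0.$$

By (1.2), $\varrho\le\eta K/\kappa_0$.

For $x=x_0+\varrho S\xi$ with $|\xi|\le1$, we have $|x-x_0|\le\eta K\sigma_-$. Therefore $|x|\le2|x_0|+1$ and $|\sigma(x)-\sigma(x_0)|\le\sigma_-/2$. It follows that $\kappa(x)\ge\kappa_0/3$, and then (1.2) gives $|b_f(x)|\le3\Theta_0/\kappa_0$.

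On the unit ball, $\tilde V(\xi):=V(x_0+\varrho S\xi)$ solves

$$\tfrac12\operatorname{tr}(\tilde\sigma\tilde\sigma^\top\nabla^2\tilde V)+\tilde b\cdot\nabla\tilde V=\alpha\varrho^2\tilde V,\qquad\tilde\sigma:=S^{-1}\sigma,\quad\tilde b:=\varrho S^{-1}b_f.$$

Here $\tilde\sigma\tilde\sigma^\top=I$ at $\xi=0$, and the Lipschitz constant of $\tilde\sigma$ in $\xi$ is at most $K\varrho\kappa_0\le1/2$. Also $|\tilde b|\le3\eta$ and $\varrho\le\eta K$.

These bounds do not depend on $x_0$. Harnack's inequality and the interior estimate therefore give $|\nabla\tilde V(0)|\le C\tilde V(0)$. Hence

$$|a(x_0)\nabla V(x_0)|\le\frac{\sigma_+}{\varrho}|\nabla\tilde V(0)|\le\frac C\eta\,\Theta_0V(x_0).\qquad∎$$

**Proposition 3.1.** *For all $f\in\mathbb F$ and $\alpha>0$, we have $Q_\alpha^fw=0$.*

*Proof.* The function $\bar w:=w+d/\alpha$ satisfies $L^f\bar w\le\alpha\bar w$. Hence the functions $\mathrm E_x^f[e^{-\alpha\tau_N}\bar w(x(\tau_N))]$ decrease in $N$ and lie between $0$ and $\bar w$. They solve $L^fV=\alpha V$ on $\{|x|<N\}$. By the interior estimates, their limit $V$ belongs to $\mathcal W$ and solves this equation on $\mathbb R^n$. It suffices to show that $V=0$.

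By mollification, choose a nondecreasing $C^1$ function $\Theta_1$ with $\Theta(2t+1)\le\Theta_1(t)\le\Theta(2t+3)$. Put $\langle x\rangle:=(1+|x|^2)^{1/2}$ and

$$\Gamma(x):=1+\int_1^{\langle x\rangle}\frac{dt}{\Theta_1(t)}.$$

By (1.2), $\Gamma(x)\to\infty$ as $|x|\to\infty$. Moreover,

$$|\nabla\Gamma|\le\frac1{\Theta_1(\langle x\rangle)},\qquad\nabla^2\Gamma\le\frac{I}{\langle x\rangle\Theta_1(\langle x\rangle)}.$$

Since $\operatorname{tr}a\le C\langle x\rangle^2$ and $\Theta_1(\langle x\rangle)\ge\langle x\rangle+|b_f|$, we obtain $L^f\Gamma\le C$. Lemma 3.1 now yields

$$L^f(V\Gamma)=\alpha V\Gamma+VL^f\Gamma+a\nabla V\cdot\nabla\Gamma\le(\alpha+C)V\Gamma.$$

For fixed $t$, the expectations $\mathrm E_x^f(V\Gamma)(x(t\wedge\tau_N))$ are therefore bounded in $N$. As $\Gamma\to\infty$, this gives $\mathrm E_x^f[V(x(\tau_N));\tau_N\le t]\to0$. Passing to the limit in the stopped Dynkin formula for $V$, we find that

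$$V(x)=e^{-\alpha t}\mathrm E_x^fV(x(t))\le e^{-\alpha t}\big(w(x)+d/c+d/\alpha\big).$$

Letting $t\to\infty$ completes the proof. ∎

## 4. The HJB equations and Blackwell optimality

We now follow the nested scheme of [10], using solutions in $\mathcal W$ and keeping track of boundary terms. Assumptions 2.1–2.3 are in force. We treat two cases together, and the second is included for comparison with Section 5.

- *Case 1.* Condition (1.2) holds. We set $\mathcal B:=B_w$.
- *Case 2.* We have $\max_u|r(x,u)|=o(w(x))$ as $|x|\to\infty$. We set $\mathcal B:=\{v\in B_w:v=o(w)\}$.

In both cases,

$$Q_\alpha^f|h|=0\qquad\text{for all }h\in\mathcal B,\ f\in\mathbb F,\ \alpha>0.\tag{4.1}$$

In Case 1 this is Proposition 3.1. In Case 2 it follows from $\mathrm E_x^f[e^{-\alpha\tau_N}w(x(\tau_N))]\le w(x)+d/\alpha$.

Furthermore, if $v(x,u)$ is continuous and $\max_u|v(\cdot,u)|\in\mathcal B$, there is a $\hat v\in\mathcal B$ such that

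$$|R_\alpha^fv_f-\mu_f(v_f)/\alpha|\le\hat v\qquad\text{for all }f\in\mathbb F,\ \alpha>0.\tag{4.2}$$

In Case 1 this follows from (2.2). In Case 2, split $v$ into a part bounded by $w/j$ and a bounded part. Since $\int_0^\infty\min\{2,Ce^{-\delta t}w\}\,dt\le C(1+\log w)$, the left-hand side of (4.2) is at most $Cw/j+C_j(1+\log w)$. Take the infimum over $j\in\mathbb N$.

We use the measurable maximum and selection theorems [1, Chapter 18]. The maximizers of a continuous function over a measurable multifunction with nonempty compact values form another such multifunction. So does a decreasing countable intersection of such multifunctions. Each of them has a measurable selector.

**Lemma 4.1.** *Let $v$ be as in (4.2), and let $U'(x)\subset U$ be a measurable multifunction with nonempty compact values. There exist $g\in\mathbb R$ and $h\in\mathcal W\cap\mathcal B$ such that*

$$g=\max_{u\in U'(x)}[v(x,u)+L^uh(x)]\qquad\text{a.e.}$$

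*Proof.* Fix $\alpha\in(0,1)$ and a selector $f_0$ of $U'$. Given $f_j$, put $V_j:=R_\alpha^{f_j}v_{f_j}$, which lies in $\mathcal W\cap\mathcal B$. Let $f_{j+1}$ maximize $v+b\cdot\nabla V_j$ over $U'(x)$. Then $(\alpha-L^{f_{j+1}})V_j\le v_{f_{j+1}}$, so Itô's formula and (4.1) give $V_j\le V_{j+1}$.

By (4.2) and the interior estimates, $V_j$ converges to some $V$, in $C^1_{\rm loc}$ and weakly in $W^{2,p}_{\rm loc}$. Passing to the limit in

$$\tfrac12\operatorname{tr}(a\nabla^2V_{j+1})+\max_{U'(x)}[v+b\cdot\nabla V_j]+b_{f_{j+1}}\cdot\nabla(V_{j+1}-V_j)=\alpha V_{j+1}$$

gives $\max_{U'(x)}[v+L^uV]=\alpha V$.

Let $g_\alpha$ be a limit point of $\mu_{f_j}(v_{f_j})$, and put $h_\alpha:=V-g_\alpha/\alpha$. Then $|g_\alpha|\le C$, $|h_\alpha|\le\hat v$, and

$$\max_{U'(x)}[v+L^uh_\alpha]=g_\alpha+\alpha h_\alpha.$$

With a measurable maximizer this becomes a linear equation, so the interior estimates hold uniformly in $\alpha$. A subsequential limit as $\alpha\downarrow0$ gives $(g,h)$. ∎

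Put $U^{-1}(x):=U$. Lemma 4.1 with $v=r$ gives $g$ and $h^0$ satisfying

$$g=\max_{u\in U}[r(x,u)+L^uh^0(x)]\qquad\text{a.e.}\tag{4.3}$$

Let $U^0(x)$ be the set of maximizers of $r+b\cdot\nabla h^0$.

Given $h^k$ and $U^k$, apply the lemma with $v=-h^k$ and $U'=U^k$. Add the resulting constant to $h^k$, which does not affect the earlier equations. We obtain $h^{k+1}\in\mathcal W\cap\mathcal B$ with

$$h^k(x)=\max_{u\in U^k(x)}L^uh^{k+1}(x)\qquad\text{a.e.}\tag{4.4}$$

Let $U^{k+1}(x)$ be the set of maximizers of $b\cdot\nabla h^{k+1}$ in $U^k(x)$. Finally, put $U^\infty(x):=\bigcap_kU^k(x)$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and suppose that either (1.2) holds or $\max_u|r(\cdot,u)|=o(w)$. Then a Blackwell optimal policy exists. Moreover, $f\in\mathbb F$ is $m$-discount optimal if and only if $f(x)\in U^{m+1}(x)$ a.e., and it is Blackwell optimal if and only if $f(x)\in U^\infty(x)$ a.e.*

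*Proof.* For $f\in\mathbb F$ define $D_0:=g-r_f-L^fh^0$ and $D_k:=h^{k-1}-L^fh^k$ for $k\ge1$. Put

$$S_k:=g/\alpha+\sum_{i=0}^k\alpha^ih^i.$$

Suppose that $f(x)\in U^{k-1}(x)$ a.e. By (4.3) and (4.4), $D_i=0$ a.e. for $i<k$, and $D_k\ge0$ a.e. Up to a null set, $D_k>0$ exactly where $f(x)\notin U^k(x)$. Hence

$$(\alpha-L^f)S_k=r_f+\alpha^kD_k+\alpha^{k+1}h^k.$$

Apply Itô's formula, using (4.1) for the boundary term and monotone convergence for $D_k$. Since $\alpha R_\alpha^fw\le w+d/c$, we get, for each $x$,

$$V_\alpha(x,f)=S_k(x)-\alpha^kR_\alpha^fD_k(x)+O(\alpha^k).\tag{4.5}$$

Let $f^*$ be a selector of $U^\infty$. If $f(x)\in U^\infty(x)$ a.e., then (4.5) holds for all $k$ with $D_k=0$. Thus $f$ and $f^*$ have the same Laurent series, and $V_\alpha(x,f)=V_\alpha(x,f^*)$ for $\alpha<\delta$.

Otherwise, let $k\ge0$ be the first index for which $f(x)\notin U^k(x)$ on a set of positive measure. Since $\mu_f$ is equivalent to Lebesgue measure, (4.5) and (2.2) give

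$$\liminf_{\alpha\downarrow0}\alpha^{1-k}[V_\alpha(x,f^*)-V_\alpha(x,f)]\ge\mu_f(D_k\wedge1)>0.$$

So $f^*$ is Blackwell optimal, and this $f$ is not $m$-discount optimal for any $m\ge k-1$.

Finally, if $f(x)\in U^{m+1}(x)$ a.e., then (4.5) gives $V_\alpha(x,f)=V_\alpha(x,f^*)+O(\alpha^{m+1})$. Hence $f$ is $m$-discount optimal. ∎

**Remark 4.1.** (i) For a Lipschitz system, (1.2) holds whenever $\kappa(x)=O(\log|x|)$. This includes bounded $\sigma$ and all one-dimensional systems. For bounded $\sigma$, the theorem also allows drifts of order $|x|\log|x|$.

(ii) The conclusion also holds for Lipschitz systems in which $w$ has polynomial growth. Indeed, the usual moment bounds give $\mathrm E_x^f[w(x(\tau_N));\tau_N\le t]\to0$. The event $\{\tau_N>t\}$ contributes at most $e^{-\alpha t/2}(w(x)+2d/\alpha)$ to $Q_\alpha^fw(x)$. Thus $Q^f_\alpha w=0$, which is all that Case 1 uses.

## 5. The counterexamples

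**Theorem 5.1.** *Let $n\ge2$, and let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing with*

$$\int_1^\infty\frac{dR}{R\Lambda(R)}<\infty.$$

*There are two systems on $\mathbb R^n$, with $U=[0,1]$, smooth coefficients and drift affine in $u$, that satisfy Assumptions 2.1 and 2.2 and have the following properties.*

(a) *System I is Lipschitz, and $|\sigma(x)|\le C\Lambda(|x|)$. For each integer $m\ge-1$ there is a smooth reward rate $r_m\in B_w$, independent of $u$, for which no stationary policy is $m$-discount optimal. For this reward, every stationary policy is $k$-discount optimal for $-1\le k<m$.*

(b) *System II has bounded $\sigma$, and $|b(x,u)|\le C(1+|x|)\Lambda(|x|)$. There is a smooth reward rate in $B_w$, independent of $u$, for which no stationary policy is $(-1)$-discount optimal.*

*In particular, none of these problems has a Blackwell optimal policy.*

The idea is to build a thin channel through which a fixed part of the expectation of a function $\Phi$ escapes to infinity in finite time. The controller can stop this loss at a cost. The cost tends to zero as the intervention is moved further out, but never intervening incurs the loss.

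It suffices to work in the plane. For $n>2$, append coordinates $dx_i=-x_i\,dt+dB_i$ and add $\sum_{i>2}x_i^2$ to $w$. The arguments below then apply to functions of the first two coordinates, even when the policy depends on all $n$.

### 5.1. The dynamics

We use the coordinates

$$\zeta=(y,z):=|x|x,\qquad\rho:=|\zeta|=|x|^2,\qquad\theta:=\arg\zeta\in(-\pi,\pi].$$

From now on, $\nabla$ and $\Delta$ refer to $\zeta$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$.

*The channel.* Let $\varepsilon:=1/20$. For $z\ge2$ define $\ell$, $G$ and $T$ by

$$\frac1{\ell(z)}:=\int_1^\infty\frac{1}{(z/t)^\varepsilon+(t/z)^\varepsilon}\,\frac{dt}{t\Lambda(\sqrt t)},\qquad G(z):=z\ell(z),\qquad T(z):=\int_z^\infty\frac{dt}{G(t)}.$$

The measure $dt/(t\Lambda(\sqrt t))$ is finite. Hence $\ell(z)\to\infty$ by dominated convergence, and $T$ is finite by Tonelli's theorem. Restricting the integral to $[1,2]$ and to $[z/2,z]$, and differentiating under the integral sign, gives

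$$\ell(z)\le C\min\{z^\varepsilon,\Lambda(\sqrt z)\},\qquad|z\ell'|\le\varepsilon\ell,\qquad|z^2\ell''|\le C\ell.\tag{5.1}$$

In particular, $0<G'\le2\ell$ and $|G''|\le C\ell/z$. Put

$$s:=\frac{y-G(z)}{z^{3/4}},\qquad\mathcal C:=\{z\ge2,\ |s|\le4,\ \rho\ge\rho_0\}.$$

As $\rho\to\infty$ in $\mathcal C$, we have $z\to\infty$, $\theta\to0$ and $\rho/G(z)\to1$. Fix $\rho_0$ so large that $z>3$ and $0<\theta<1/20$ on $\mathcal C$. Define

$$\lambda:=\tfrac12G'(z)\chi(s)\quad\text{on }\mathcal C,\qquad\lambda:=0\quad\text{elsewhere in }\{\rho\ge\rho_0\}.$$

Since

$$s_y=z^{-3/4},\qquad s_z=-G'z^{-3/4}-\frac{3s}{4z},\tag{5.2}$$

the following bounds hold on $\mathcal C$:

$$\begin{gathered}z\le\rho\le Cz^{1+\varepsilon},\qquad|\nabla s|\le Cz^{\varepsilon-3/4},\qquad|\nabla^2s|\le Cz^{\varepsilon-7/4},\\ \lambda\le Cz^\varepsilon,\qquad|\nabla\lambda|\le Cz^{2\varepsilon-3/4}\le C\rho^{-1/2}.\end{gathered}\tag{5.3}$$

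*The restoring drift.* Let $P:=\rho+z/2$, so that $\nabla P=(\cos\theta,\sin\theta+\frac12)\ne0$. Choose a smooth function $\beta:[-0.3,\pi]\to[1,\frac32]$ with $\beta=1$ on $[-0.3,0.3]$ and $\beta=\frac32$ on $[1,\pi]$. On this arc put $q(\theta):=(0,-\beta(\theta))$, so that $q\cdot\nabla P<0$ there. Patching with $-\nabla P$ by a partition of unity extends $q$ smoothly to the circle, with $q\cdot\nabla P\le-c_0<0$.

*The generator.* Take $(\lambda_1,\lambda_2):=(\lambda,0)$ for System I, and $(\lambda_1,\lambda_2):=(0,\lambda)$ for System II. For $\rho\ge\rho_0$ define

$$Lh:=\rho\big[\operatorname{tr}(A\nabla^2h)+q\cdot\nabla h+2\lambda_2h_y\big],\qquad A:=\begin{pmatrix}1+2\lambda_1^2&\lambda_1\\\lambda_1&1\end{pmatrix}.$$

The controlled generator is

$$L^uh:=Lh-uDh_y,\qquad D:=\rho\,\chi(20\theta)\,\psi(\rho).$$

Here $\psi$ is smooth, takes values in $[0,1]$, vanishes for $\rho\le2\rho_0$, and equals $1$ for $\rho\ge3\rho_0$.

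**Lemma 5.1.** *These operators extend to smooth systems on $\mathbb R^2$ that satisfy Assumption 2.1 and the coefficient conditions of Theorem 5.1.*

*Proof.* Write $x=X(\zeta):=\rho^{-1/2}\zeta$ and $e:=\zeta/\rho$. The Jacobian of $X$ is $\rho^{-1/2}(I-\frac12ee^\top)$. Thus, in the coordinates $x$, the operator $L^u$ has coefficients

$$\sigma=\sqrt2\,\big(I-\tfrac12ee^\top\big)\begin{pmatrix}\sqrt{1+\lambda_1^2}&\lambda_1\\0&1\end{pmatrix},\qquad b_i(\cdot,u)=L^uX_i.$$

The smallest eigenvalue of $A$ is at least $\det A/\operatorname{tr}A=1/2$, so $a\ge I/4$. Extend $b(\cdot,0)$ smoothly to the disc $\{\rho\le\rho_0\}$. Extend $\sigma$ by cutting off $\lambda_1$ and $ee^\top$ inside the disc, which keeps it invertible.

A function has bounded $x$-gradient if its $\zeta$-gradient is $O(\rho^{-1/2})$. By (5.3), this applies to $\sigma$. It also applies to $\rho\operatorname{tr}(A\nabla^2X_i)$, because $\rho\nabla^2X_i$ is homogeneous of degree $-1/2$ in $\zeta$.

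In System I the rest of the drift is smooth and homogeneous of degree one in $x$ for $\rho\ge3\rho_0$. So System I is Lipschitz. In System II the drift has one further term, of size $O(|x|\lambda)$. The growth bounds now follow from $\lambda\le C\Lambda(\sqrt z)\le C\Lambda(|x|)$. ∎

The remaining estimates rest on one identity, valid in both systems. For $z\ge3\rho_0$ and smooth $H$,

$$e^{-z}L^u(e^zH)=\rho\big[(1-\beta)H+v^u\cdot\nabla H+\operatorname{tr}(A\nabla^2H)\big],\tag{5.4}$$

where

$$v^u:=\big(2\lambda-u\chi(20\theta),\ 2-\beta\big).$$

We also note that, by (5.3), every fixed smooth function $\varphi$ satisfies

$$\rho\,\big|\operatorname{tr}\big(A\nabla^2[\varphi(s)]\big)\big|\le Cz^{5\varepsilon-1/2}=Cz^{-1/4}\qquad\text{on }\mathcal C.\tag{5.5}$$

### 5.2. The Lyapunov function

Let $\vartheta(z)$ be a smooth function with values in $[0,1]$ that vanishes for $z\le3\rho_0$ and equals $1$ for $z\ge3\rho_0+1$.

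**Lemma 5.2.** *Both systems satisfy Assumption 2.2 with*

$$w:=1+P^2+w_1,\qquad w_1:=\vartheta(z)\exp\big(z+10T(z)-\theta\big).$$

*Moreover, $w$ lies between two positive multiples of $1+\rho^2+e^z$.*

*Proof.* The last assertion holds because $T$ and $\theta$ are bounded. The function $P^2$ is homogeneous of degree four in $x$, so $w\in C^2$.

Apply (5.4) with $H=e^{10T-\theta}$. We have $\rho\nabla\theta=(-\sin\theta,\cos\theta)$ and $T'=-1/G$. Since $A_{zz}=1$ and $|A|\le Cz^{2\varepsilon}$, the second-order term satisfies

$$\frac{\rho\,|\operatorname{tr}(A\nabla^2H)|}{H}\le C\Big(\frac{|A|}\rho+\frac{|A|}G+\frac\rho G\cdot\frac{1+G'}{G}\Big)=o(1)\Big(1+\frac\rho G\Big),$$

uniformly in $y$ as $z\to\infty$. The control contributes $-u\chi(20\theta)\sin\theta\le0$. Therefore

$$\frac{L^uw_1}{w_1}\le(1-\beta)\rho+2\lambda\sin\theta-(2-\beta)\Big(\cos\theta+\frac{10\rho}G\Big)+o(1)\Big(1+\frac\rho G\Big).$$

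On $\mathcal C$, for large $z$, we have $2\lambda\sin\theta\le2G/\rho\le4\rho/G$. Off $\mathcal C$ this term vanishes. Since $10(2-\beta)\ge5$, it follows that

$$L^uw_1/w_1\le(1-\beta)\rho-(2-\beta)\cos\theta+o(1).$$

For $\theta\le1$ the right-hand side is at most $-\frac12\cos1+o(1)$. For $\theta\ge1$ it is at most $-\rho/2+1+o(1)$. Hence $L^uw_1\le-w_1/4$ for all $z$ beyond some $z_1$.

In the region $z\le z_1$, the function $w_1$, its first two derivatives and $\lambda$ are bounded. Thus

$$L^uw_1\le-w_1/4+C\rho\qquad\text{everywhere}.$$

Off $\mathcal C$ we have $L^uP\le-c_0\rho+C$ for large $\rho$, because $DP_y\ge0$. So $L^uP^2\le-c_1P^2$ there for large $\rho$, with some $c_1>0$. On $\mathcal C$, both $P^2$ and $L^uP^2$ are bounded by a power of $z$, and so are $o(w_1)$.

Adding these estimates gives $L^uw\le-cw$ outside a compact set, for some $c>0$ and all $u$. ∎

### 5.3. The boundary term

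For $\rho\ge\rho_0$ let

$$\Phi:=(e^z+y)\,\chi(10\theta),$$

and extend $\Phi$ to a smooth nonnegative function of $x$. Then $\Phi\in B_w$. Put $r_{-1}:=-L\Phi$. For System I also put

$$r_m:=L^{m+1}r_{-1},\qquad m\ge0,$$

where $L^{m+1}$ denotes a power of the uncontrolled operator $L$.

In System I, $Le^z=Ly=0$ for $|\theta|\le0.3$ and $\rho\ge\rho_0$. Outside the disc $\{\rho\le\rho_0\}$, every $r_m$ is therefore supported in

$$\Sigma:=\{0.1\le|\theta|\le0.2\}.$$

In particular, every $r_m$ vanishes near the support of $D$.

On $\Sigma$ we have $L=\rho(\Delta-\partial_z)$ and $L(e^zH)=e^z\rho(\Delta+\partial_z)H$. The operators $\rho(\Delta\pm\partial_z)$ preserve finite sums of smooth homogeneous functions and do not raise their degrees. So $r_m=e^zH_m+\tilde H_m$ on $\Sigma$, where $H_m$ and $\tilde H_m$ are such sums, of degrees at most $0$ and $1$ respectively. Consequently,

$$|r_m|+|\nabla r_m|\le C_mw\qquad\text{for }\rho\ge\rho_0.\tag{5.6}$$

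In System II, $r_{-1}$ contains the additional term $-2\lambda\rho$, which is $O(w)$. All these rewards thus satisfy Assumption 2.3.

In both systems $\Phi_y=1$ on the support of $D$, so

$$L^u\Phi=-r_{-1}-uD.\tag{5.7}$$

Let $f_\infty\equiv0$, and let $f_j:=\mathbf 1_{\{\rho>j\}}$ for $j\in\mathbb N$.

**Lemma 5.3.** *In both systems the following hold.*

(a) *$Q_1^{f_\infty}\Phi>0$ on a nonempty open set $O$.*

(b) *$Q_\alpha^{f_j}\Phi=0$ for all $j\in\mathbb N$ and $\alpha>0$.*

*Proof.* (a) For a large number $z_2$ put

$$H:=1-s^2-\frac{T(z)}{T(z_2)},\qquad O:=\{z>z_2,\ H>0\},\qquad Y:=e^zH.$$

The set $O$ is nonempty and open, $|s|<1$ on $O$, and $Y=0$ on $\partial O$.

On $O$, with $u=0$, we have $\beta=1$ and $v^0=(G',1)$. By (5.2), $v^0\cdot\nabla s=-3s/(4z)$. Hence (5.4) and (5.5) give

$$e^{-z}LY\ge\frac{3\rho s^2}{2z}+\frac{\rho}{G\,T(z_2)}\Big(1-\frac{G'}G\Big)-Cz^{-1/4}.$$

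Recall that $\rho/G\to1$, $G'/G\to0$ and $T(z_2)\to0$. So the right-hand side is at least $1$ on $O$ if $z_2$ is large enough. Thus $LY\ge Y$ and $0<Y\le\Phi$ on $O$.

Let $\tau_O$ be the exit time from $O$. Dynkin's formula up to $\tau_N\wedge\tau_O$ gives, for $x\in O$,

$$Y(x)\le\mathrm E_x^{f_\infty}\big[e^{-\tau_N}Y(x(\tau_N));\tau_N<\tau_O\big]\le\mathrm E_x^{f_\infty}\big[e^{-\tau_N}\Phi(x(\tau_N))\big].$$

Letting $N\to\infty$ proves (a).

(b) Take $u=1$, and put

$$\varphi(s):=\int_{-\infty}^s\chi(t/2)\,dt,\qquad H:=\log\rho+\varphi(s),\qquad w_2:=\vartheta(z)e^zH\ge0.$$

We claim that $L^uw_2\le Cw$.

First let $z$ be large. The term $(1-\beta)H$ in (5.4) is nonpositive. Off $\mathcal C$, the function $\varphi(s)$ is locally constant, $v^1$ is bounded and $A=I$. So the right-hand side of (5.4) is bounded above there.

On $\mathcal C$ we have $v^1=(2\lambda-1,1)$ and $2\lambda\le G'$. Hence

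$$v^1\cdot\nabla s=(2\lambda-G'-1)z^{-3/4}-\frac{3s}{4z}\le-\tfrac12z^{-3/4}.$$

Using $\rho\ge z$ and $\chi(s)\le\chi(s/2)$, we obtain

$$\rho\,v^1\cdot\nabla H\le2+Cz^\varepsilon\chi(s)-\tfrac12z^{1/4}\chi(s/2)\le2.$$

The second-order terms on $\mathcal C$ tend to zero, by (5.3) and (5.5). Thus $L^uw_2\le Ce^z$ for large $z$. For the remaining values of $z$, we have $L^uw_2\le C\rho\log(2+\rho)$. This proves the claim.

Now $f_j=1$ outside a compact subset of the plane. For a large constant $C'$, the function $\tilde w:=w_2+C'w$ therefore satisfies $L^{f_j}\tilde w\le d_j$ for some constant $d_j$. It follows that

$$\mathrm E_x^{f_j}\big[e^{-\alpha\tau_N}\tilde w(x(\tau_N))\big]\le\tilde w(x)+d_j/\alpha.$$

Because of the factor $\log\rho$ in $w_2$ and the term $P^2$ in $w$, for every $\eta>0$ there is a $C_\eta$ with $\Phi\le\eta\tilde w+C_\eta$. Let $N\to\infty$ and then $\eta\downarrow0$. ∎

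### 5.4. Proof of Theorem 5.1

*The gain.* By (2.3) and (5.7), every $f\in\mathbb F$ satisfies

$$R_\alpha^f(\alpha\Phi+r_{-1}+fD)=\Phi-Q_\alpha^f\Phi.\tag{5.8}$$

Set $\alpha=1$ and integrate with respect to $\mu_f$. This gives

$$J(f):=\mu_f(r_{-1})=-\mu_f(fD)-\mu_f(Q_1^f\Phi).\tag{5.9}$$

Both integrals on the right are nonnegative. If the first vanishes, then $fD=0$ a.e., and the process has the same law as under $f_\infty$. The second is then positive, by Lemma 5.3(a). So $J(f)<0$ for every $f$.

On the other hand, $f_jD\le\rho^2/j\le Cw/j$. Lemma 5.3(b) and (5.9) therefore give $J(f_j)\ge-Cd/(cj)$. We conclude that

$$J(f)<0=\lim_{j\to\infty}J(f_j)\qquad\text{for every }f\in\mathbb F.\tag{5.10}$$

This proves part (b), and part (a) for $m=-1$.

*Higher orders.* Consider System I, and let $k\ge-1$. The function $h_N:=\chi(\rho/N)r_k$ is bounded, so $Q_\alpha^fh_N=0$. It vanishes near the support of $D$, so $L^fh_N=Lh_N$. By (5.6) and the form of $L$ on $\Sigma$, for large $N$,

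$$|Lh_N-\chi(\rho/N)r_{k+1}|\le Cw\,\mathbf 1_{\{\rho\ge N\}},$$

with $C$ independent of $N$. Apply (2.3) to $h_N$ and let $N\to\infty$. Dominated convergence yields

$$R_\alpha^fr_{k+1}=\alpha R_\alpha^fr_k-r_k\qquad\text{for all }f\in\mathbb F.$$

By iteration, the discounted reward for the rate $r_m$ is

$$V_\alpha(x,f)=\alpha^{m+1}R_\alpha^fr_{-1}(x)-\sum_{k=-1}^{m-1}\alpha^{m-1-k}r_k(x).$$

The sum does not depend on $f$. By (2.2), for all $f,f'\in\mathbb F$ and all $x$,

$$V_\alpha(x,f)-V_\alpha(x,f')=\alpha^m[J(f)-J(f')]+O(\alpha^{m+1}).$$

Hence every policy is $k$-discount optimal for $-1\le k<m$. By (5.10), none is $m$-discount optimal. ∎

**Corollary 5.1.** *Let $n\ge2$, and let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing. For models on $\mathbb R^n$ satisfying Assumptions 2.1–2.3, the following are equivalent.*

(i) *$\int_1^\infty dR/(R\Lambda(R))=\infty$.*

(ii) *Every Lipschitz model with $|\sigma(x)|=O(\Lambda(|x|))$ has a Blackwell optimal policy.*

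(iii) *Every model with bounded $\sigma$ and $\max_u|b(x,u)|=O(|x|\Lambda(|x|))$ has a Blackwell optimal policy.*

*In (ii), 'Blackwell optimal' may be replaced by '$m$-discount optimal' for any fixed $m\ge-1$.*

*Proof.* Since $\kappa\le|\sigma|/\sqrt\gamma$, the models in (ii) and (iii) satisfy the inequality in (1.2) with $\Theta(R)=C(1+R)\Lambda(R)$. Now apply Theorems 4.1 and 5.1. ∎

**Remark 5.1.** (i) In System I with reward $r_{-1}$, equation (5.7) shows that $(0,\Phi)$ is a smooth solution of the average reward HJB equation, with $\Phi\in B_w$. The policy $f_\infty$ attains the maximum at every state, yet its gain is negative. So, under the hypotheses of [10], a canonical policy need not be average optimal. Likewise, the constant in a solution of the Poisson equation need not be the gain, contrary to [10, Theorem 4.1].

(ii) A single discounted problem can also lack an optimal stationary policy. Fix $\alpha\in(0,1]$ and take the reward $r_{-1}+\alpha\Phi$. By (5.8), $V_\alpha(\cdot,f)=\Phi-R_\alpha^f(fD)-Q_\alpha^f\Phi$. Since $Q_\alpha^f\Phi\ge Q_1^f\Phi$, the argument for (5.10) shows that the supremum over $\mathbb F$ is $\Phi(x)$ and is not attained for $x\in O$.

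## 6. Concluding remarks

For rewards of the same order as the Lyapunov function, exponential ergodicity gives every stationary policy a convergent Laurent series. It does not ensure that the coefficients of these series can be maximized. Condition (1.2) does ensure this, and Corollary 5.1 shows that its integral test cannot be weakened for $n\ge2$. The size of the reward in our examples is also borderline, since Theorem 4.1 gives existence as soon as $O(w)$ is replaced by $o(w)$.

Our nonexistence results concern stationary policies, the class in which [10] defines the sensitive criteria. In each example the failure occurs at a finite order. We do not know whether a model satisfying Assumptions 2.1–2.3 can have $m$-discount optimal policies for every $m$ and still have no Blackwell optimal policy.
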